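\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\def\bb{\bm b}\def\bbeta{\bm\beta}\def\bdelta{\bm\delta}\def\bw{\bm w}
\def\bx{\bm x}\def\bg{\bm g}\def\bo{\bm o}\def\bv{\bm v}\def\bV{\bm V}
\def\R{\mathbb R}\def\E{\mathbb E}\def\tr{^{\intercal}}
\def\mA{\mathcal A}\def\mC{\mathcal C}\def\eps{\varepsilon}
\DeclareMathOperator{\Fit}{Fit}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]

\title{Beyond Hessian Sharing in Federated Transfer Learning:
Cubic Error Contraction and Its Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Risk models for an underrepresented population can borrow strength from other
populations and other institutions, at the price of repeated exchanges of
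summary statistics. For high-dimensional generalized linear models, Li, Cai
and Duan showed that $T$ exchanges of gradients and Hessians attain the pooled
squared error up to a term $r_0^{4T}$, where $r_0$ is the initial error. We
replace the Hessian by a residual-weighted matrix of the same size and reduce
this term to $(Cr_0)^{2\cdot3^T}$. For linear and logistic models, the only
sample size requirement is that the pooled rate be small, and no site needs to
be large. We then show that cubic contraction is optimal. In high-dimensional
logistic regression, among procedures that tolerate an error of one standard
error in each reported average, the best order of contraction with about $p^d$
averages per round is exactly $2d-1$, where $p$ is the dimension and $d\ge2$.
In the same framework, gradients and Hessians cannot give an order above two,
however they are processed.
\end{abstract}

\section{Introduction}
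\subsection{Motivation}
The records of a minority population are often few and spread over hospitals
that cannot pool them. \citet{LCD}, henceforth LCD, address both difficulties
by federated transfer learning. The target coefficient $\bbeta\in\R^p$ is
$s$-sparse, and each source coefficient differs from it in at most $h$
entries. There are $N^{(0)}$ target records, $N^{(k)}$ records from source
$k$, and $N$ records in all. In each round, every site reports one gradient
and one Hessian per population. The main result of LCD, their Theorem 3.1,
states that after $T$ rounds
\begin{equation}\label{lcd}
\|\hat\bbeta_T-\bbeta\|_2^2\lesssim\eps^2+r_0^{4T},\qquad
\eps^2=\frac{s\log p}{N}+\frac{h\log p}{N^{(0)}},
\end{equation}
where $r_0=o(1)$ is the $\ell_2$ error of the initial values. It assumes
$h\le s\le c\sqrt{N^{(0)}}$, $hs\log p=o(N^{(0)})$ and $s\log p=o(N^{(k)})$.

The term $\eps^2$ is the minimax rate with pooled data \citep{LZCL}. The other
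term is the cost of federation. Every round requires work at every
institution, so it matters how fast this cost can decay. We ask which matrix
the sites should send, and what the best choice can achieve.

\subsection{Related Work}
Transfer learning with pooled high-dimensional data is studied by
\citet{Bastani}, \citet{LCL}, \citet{TF}, \citet{LZCL} and \citet{MOLAR}. We
use the two-step scheme of \citet{Bastani}, in which a source fit is followed
by a sparse correction. Among later federated methods, \citet{He} give a
one-shot procedure for linear models when every source holds many more than
$s^2\log p$ records, and \citet{LTFY} determine the cost of differential
privacy.

For a single population, iterative gradient-based surrogates contract the
error geometrically \citep{Wang,Jordan,Fan}. Sharing Hessians permits Newton
steps \citep{HH}, whose quadratic convergence extends to penalized problems
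\citep{LSS}. This suggests $r_0^{2\cdot2^T}$ as the natural benchmark for
(\ref{lcd}). More accurate surrogates can be built from polynomial or
third-order summaries \citep{Huggins,Zhang26}, but an array of third
derivatives has order $p^3$ entries. In fixed dimension with identically
distributed sites, \citet{ZDW} reduce the bias of averaging by subsampling.
Our correction is in the spirit of Halley's cubic root-finding method. For
logistic regression it amounts to a Newton step on a reweighted exponential
loss, and Newton steps on the exponential loss go back to the Gentle AdaBoost
of \citet{FHT}.

Our lower bound uses the statistical query model of \citet{Kearns}, with a
tolerance proportional to the standard deviation \citep{Feldman}.
\citet{KLNRS} and \citet{DF} show that interaction can be necessary in this
model. We borrow the Fourier counting argument of \citet{Blum}, and the idea
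of revealing coordinates one level at a time from optimization lower bounds
such as that of \citet{ASS}. The latter concerns derivative oracles for
worst-case convex functions. Here the statistics are arbitrary and the hard
instance must be a correctly specified logistic model.

\subsection{Contributions and main results}
First, with the same number and size of messages as LCD, we obtain
\[
\|\hat\bbeta_T-\bbeta\|_2^2\lesssim\eps^2+(Cr_0)^{2\cdot3^T}.
\]
For $T=1,2,3$ the exponents are $6,18,54$, against $4,8,12$ in (\ref{lcd}) and
$4,8,16$ for Newton's method. For linear and logistic models, the sample size
conditions of LCD reduce to $\eps\le c$. Second, for logistic regression we
obtain contraction of order $2d-1$ from $O(p^d)$ averages per round. Third, we
prove a matching statistical query lower bound for every $d\ge2$, together
with a lower bound of order two for methods based on gradients and Hessians.
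To our knowledge, the optimal order of contraction had not been determined
before, even for a single population.

\section{Method}
\subsection{Problem set-up and notation}
Population $k=0$ is the target and populations $k=1,\dots,K$ are sources.
Their records $(\bx_i,y_i)$ are divided among $M$ sites in an arbitrary way.
As in LCD, $K$ is fixed and $M$ is unrestricted. A record from population $k$
satisfies
\[
\E(y_i\mid\bx_i)=\dot\psi(\bx_i\tr\bw^{(k)})
\]
for a known function $\psi$. Put $\bbeta=\bw^{(0)}$ and
$\bdelta^{(k)}=\bw^{(k)}-\bbeta$. For $1\le h\le s$, the parameter space
$\Theta(s,h)$ is defined by $\|\bbeta\|_0\le s$ and
$\max_k\|\bdelta^{(k)}\|_0\le h$.

We assume $N^{(0)}\le N/2$. This loses no generality, since half of the target
records may be relabelled as a source. The set of large sources
$\mA=\{1\le k\le K:N^{(k)}\ge N/(2K)\}$ is then nonempty.

We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, which for a vector is
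the supremum over its one-dimensional projections. Throughout, $p\ge2$.
Constants $c,C$, and those implicit in $\lesssim$, may depend on $K$, on $d$,
and on the constants in the conditions and tuning parameters below. They do
not depend on $p,s,h,M,T$ or the sample sizes.

\subsection{The proposed algorithm}
Consider a record with true coefficient $\bw$ and a current estimate
$\mathring\bb$. Let $a=\bx\tr\mathring\bb$ and $u=\bx\tr(\bw-\mathring\bb)$.
Then
\[
\E(y\mid\bx)-\dot\psi(a)=\{\ddot\psi(a)+\tfrac12\dddot\psi(a)u\}\,u+O(|u|^3).
\]
A Hessian-based surrogate drops the second term in braces, because $u$ is
unknown. However, the site holds a nearly unbiased estimate of $u$, namely
$\{y-\dot\psi(a)\}/\ddot\psi(a)$. This estimate is noisy, but its noise
averages out over records. We therefore replace the weight $\ddot\psi(a)$ by
\begin{equation}\label{weight}
W(y,a)=\ddot\psi(a)+\tfrac12\kappa(a)\{y-\dot\psi(a)\},
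\qquad\kappa=\dddot\psi/\ddot\psi .
\end{equation}
For the linear model $W=1$. For the logistic model
$W(y,a)=\frac12|y-\dot\psi(a)|$.

From each population $k\in\mA\cup\{0\}$, choose in advance $T$ disjoint
batches $\mathcal I_t^{(k)}$ of sizes
$n_t^{(k)}=\lfloor2^{t-T-2}N^{(k)}\rfloor$. A batch may draw on any number of
sites, and at least half of the records remain available for initialization.
In round $t$, with $a_i=\bx_i\tr\hat\bw_{t-1}^{(k)}$, the leading site
assembles
\begin{equation}\label{summ}
\bm U_t^{(k)}=\frac1{n_t^{(k)}}\sum_{i\in\mathcal I_t^{(k)}}
\{\dot\psi(a_i)-y_i\}\bx_i,\qquad
\bV_t^{(k)}=\frac1{n_t^{(k)}}\sum_{i\in\mathcal I_t^{(k)}}
W(y_i,a_i)\bx_i\bx_i\tr .
\end{equation}
The surrogate score
$\bg_t^{(k)}(\bb)=\bm U_t^{(k)}+\bV_t^{(k)}(\bb-\hat\bw_{t-1}^{(k)})$ is the
gradient of a quadratic function $R_t^{(k)}$. Given an offset $\bo$, let
$\mC=\{\bb:\|\bb-\bo\|_1\le\rho_t^{(k)}\}$. We write $\Fit_t^{(k)}(\bo)$ for
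any stationary point of $R_t^{(k)}(\bb)+\lambda_t^{(k)}\|\bb-\bo\|_1$ on
$\mC$, that is, any $\hat\bb\in\mC$ such that
\begin{equation}\label{stat}
\langle\bg_t^{(k)}(\hat\bb),\hat\bb-\bb\rangle\le
\lambda_t^{(k)}\bigl(\|\bb-\bo\|_1-\|\hat\bb-\bo\|_1\bigr)
\quad\text{for all }\bb\in\mC .
\end{equation}
Every minimizer qualifies. The problem is convex for linear and logistic
models, where $W\ge0$. The side constraint, as in \citet{LW}, accommodates
models where $W$ can be negative.

\medskip
\begin{algorithm}[H]
\KwIn{Initial values $\hat\bw_0^{(k)}$, $k\in\mA\cup\{0\}$.}
\KwOut{$\hat\bbeta_T$.}
\For{$t=1,\dots,T$}{
Broadcast $\hat\bw_{t-1}^{(k)}$, $k\in\mA\cup\{0\}$. Each site returns its
share of the sums in (\ref{summ}).\\
Update the sources: $\hat\bw_t^{(k)}=\Fit_t^{(k)}(\bm0)$ for $k\in\mA$.\\
Update the target: $\hat\bbeta_t=\hat\bw_t^{(0)}
=|\mA|^{-1}\sum_{k\in\mA}\Fit_t^{(0)}(\hat\bw_t^{(k)})$.
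}
\caption{Federated transfer learning with residual-weighted matrices}
\label{alg1}
\end{algorithm}

\subsection{Leveraging higher moments for binary outcomes}
In logistic regression, larger messages buy a higher order. For $d\ge2$ let
\[
P_d(u)=\sum_{j=0}^{d-1}\frac{(2d-2-j)!\,(d-1)!}{(2d-2)!\,j!\,(d-1-j)!}\,u^j .
\]
The ratio $P_d(u)/P_d(-u)$ is the diagonal Pad\'e approximant of $e^u$. We
have $P_d(0)=1$, $P_d'(0)=1/2$, and the classical remainder formula
\citep{BGM}
\begin{equation}\label{pade}
P_d(u)-e^uP_d(-u)=\frac{(-1)^du^{2d-1}}{(2d-2)!}
\int_0^1v^{d-1}(1-v)^{d-1}e^{vu}\,\mathrm dv .
\end{equation}
Define the surrogate score
\begin{equation}\label{score2}
\bg_t^{(k)}(\bb)=\frac1{n_t^{(k)}}\sum_{i\in\mathcal I_t^{(k)}}
\{\dot\psi(a_i)-y_i\}\,
P_d\bigl((1-2y_i)\bx_i\tr(\bb-\hat\bw_{t-1}^{(k)})\bigr)\,\bx_i .
\end{equation}
It is the gradient of a polynomial of degree $d$, and for $d=2$ it equals the
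score of Algorithm~\ref{alg1}.

\medskip
\begin{algorithm}[H]
Run Algorithm~\ref{alg1} with the following changes.\\
Collect the batch averages of
$\{\dot\psi(a_i)-y_i\}(1-2y_i)^{j-1}\bx_i^{\otimes j}$, $j=1,\dots,d$. These
have at most $2p^d$ entries per population.\\
In (\ref{stat}), use the score (\ref{score2}) and the set
$\mC=\{\bb:\|\bb-\bo\|_1\le2B,\ \|\bb-\hat\bw_{t-1}^{(k)}\|_2\le c_*\}$.
\caption{Federated transfer learning with moments of order $d$}
\label{alg2}
\end{algorithm}
\medskip
Here $B$ bounds the $\ell_1$ norms of the coefficients and $c_*$ is a small
constant.

\subsection{Initialization strategies}
\underline{Strategy 1: local fits.} If some sites are large, any local
estimator may be computed from their reserved records, including the two
proposed by LCD.

\noindent\underline{Strategy 2: gradient rounds.} This strategy needs no large
site. Form $T_0$ batches of size $n^{(k)}=\lfloor N^{(k)}/(2T_0)\rfloor$ from
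the reserved records of population $k$, and fix $k_*\in\mA$. Start from zero
and apply $T_0$ times the updates
\begin{align*}
\hat\bw^{(k)}&\leftarrow\mathcal P_B\bigl\{\mathcal S_k
(\hat\bw^{(k)}-\gamma\bm U^{(k)})\bigr\},\qquad k\in\mA,\\
\hat\bw^{(0)}&\leftarrow\mathcal P_B\bigl\{\hat\bw^{(k_*)}+\mathcal S_0
(\hat\bw^{(0)}-\gamma\bm U^{(0)}-\hat\bw^{(k_*)})\bigr\}.
\end{align*}
Here $\bm U^{(k)}$ is the gradient in (\ref{summ}) on a new batch, and
$\gamma$ is a small constant. The map $\mathcal S_k$ is soft thresholding at
$c_0\sqrt{\log p/n^{(k)}}$, and $\mathcal P_B$ projects onto the Euclidean
ball of radius $B$.

\section{Theoretical guarantees}
\begin{condition}\label{c1}
The records are independent and $\|\bx_i\|_{\psi_2}\le C$. For constants
$B,\mu>0$, we have $\max_k\|\bw^{(k)}\|_2\le B$, and
$\E[\ddot\psi(\bx_i\tr\bw^{(k)})\bx_i\bx_i\tr]\succeq\mu\bm I$ for every
record $i$ of every population $k$.
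\end{condition}

\begin{condition}\label{c2}
Given $\bx_i$, the noise $y_i-\E(y_i\mid\bx_i)$ has sub-Gaussian norm at most
$C$. Moreover $0<\ddot\psi\le C$, and $\kappa=(\log\ddot\psi)'$ is bounded and
Lipschitz.
\end{condition}

The covariate distribution may vary freely across sites and populations. The
conditions differ from those of LCD in three respects. The covariates are
sub-Gaussian vectors, where LCD bound each coordinate. The coefficient norms
are bounded. Finally, $\kappa$ is Lipschitz as well as bounded, which is true
for linear, logistic and binomial models.

Set $\ell=1$ if the weight $W$ is bounded, as it is in these three models, and
$\ell=\sqrt{\log(pN)}$ otherwise. With $c_0$ a large enough constant, we use
\[
\lambda_t^{(k)}=c_0\sqrt{\log p/n_t^{(k)}},\qquad
\rho_t^{(k)}=\ell^{-1}\sqrt{n_t^{(k)}/\log p}.
\]
These choices do not involve $s$, $h$ or the initial error. We write
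$r_t=\max_{k\in\mA\cup\{0\}}\|\hat\bw_t^{(k)}-\bw^{(k)}\|_2$. Both upper
bounds rest on the following lemma. All proofs are in the appendices.

\begin{lemma}[Bias of the surrogate scores]\label{bias}
Assume Condition~\ref{c2}, and let $\E y=\dot\psi(a+u)$ for real $a,u$. Then
\[
|\E\{\dot\psi(a)-y+W(y,a)u\}|\le C|u|^3,\qquad
|\E W(y,a)-\ddot\psi(a+u)|\le C|u|.
\]
In the logistic model,
$|\E[\{\dot\psi(a)-y\}P_d((1-2y)u)]|\le|u|^{2d-1}e^{|u|}$.
\end{lemma}

\subsection{Convergence rate of Algorithm~\ref{alg1}}
\begin{theorem}[Cubic error contraction]\label{t1}
Assume Conditions~\ref{c1} and~\ref{c2}, with parameters in $\Theta(s,h)$. Let
the initial values be independent of the batches, and condition on them. There
are constants $c,C>0$ such that, if $r_0\le c$ and $2^T\ell^2\eps^2\le c$,
then with probability at least $1-Tp^{-2}$,
\[
\|\hat\bbeta_T-\bbeta\|_2^2\lesssim
\frac{s\log p}{N}+\frac{h\log p}{N^{(0)}}+(Cr_0)^{2\cdot3^T}.
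\]
\end{theorem}

The theorem allows $N^{(0)}$ to be smaller than $s$, and it places no
condition on the small sources. To interpret the last term, suppose that
$r_0^2$ is of order $M\eps^2$, the rate for one of $M$ equally sized sites.
For fixed $T$, the pooled rate is then attained when
$M\lesssim(\eps^{-2})^{1-3^{-T}}$, whereas (\ref{lcd}) requires
$M\lesssim(\eps^{-2})^{1-1/(2T)}$. With a single round, the exponent rises
from $1/2$ to $2/3$. The second initialization strategy removes the
restriction on $M$.

\begin{corollary}[Convergence rate with arbitrary site sizes]\label{cor1}
Assume Conditions~\ref{c1} and~\ref{c2}, with bounded $W$ and parameters in
$\Theta(s,h)$. There are constants $T_0$ and $c$ such that the following holds
whenever $\eps\le c$. Strategy 2, followed by
$T=\lceil\log_3\log(1/\eps)\rceil$ rounds of Algorithm~\ref{alg1}, gives
$\|\hat\bbeta_T-\bbeta\|_2^2\lesssim\eps^2$ with probability at least
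$1-(T_0+T)p^{-2}$.
\end{corollary}

\subsection{Convergence rate of Algorithm~\ref{alg2}}
Call the messages \emph{accurate} if every entry of every average collected in
round $t$ from population $k$ is within $C_0\sqrt{\log p/n_t^{(k)}}$ of its
expectation, computed with $\hat\bw_{t-1}^{(k)}$ held fixed.

\begin{theorem}[Error contraction of order $2d-1$]\label{t2}
Consider the logistic model under Condition~\ref{c1}, with parameters in
$\Theta(s,h)$. Suppose that $\|\bx_i\|_\infty\le1$, and that the true
coefficients and initial values have $\ell_1$ norm at most $B$. If $r_0\le c$,
$2^T\eps^2\le c$ and the messages are accurate, then Algorithm~\ref{alg2}
satisfies
\[
\|\hat\bbeta_T-\bbeta\|_2^2\lesssim\eps^2+(Cr_0)^{2(2d-1)^T}.
\]
\end{theorem}

All averaged quantities lie in $[-1,1]$. If the initial values are independent
of the batches and $C_0$ is large, Hoeffding's inequality therefore shows that
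the messages are accurate with probability at least $1-Tp^{-2}$. The theorem
itself is deterministic, so it also covers arbitrary perturbations of this
size.

\subsection{Optimality of the contraction order}
When $N\le p$, a list of $p^2$ exact numbers can encode every record. A lower
bound must therefore specify what counts as summary information. We take it to
be averages that are trusted up to their standard error.

A \emph{$(T,q)$-protocol} runs for $T$ rounds. In each round it requests at
most $q$ pairs $(k,\phi)$, where $\phi(\bx,y)$ is any function. The requests
may depend on earlier answers and on private randomness. An answer is
\emph{valid} if it is within $\{\mathrm{Var}_k(\phi)/N^{(k)}\}^{1/2}$ of the
mean of $\phi$ in population $k$. The protocol then outputs $\hat\bbeta$.
Computation is unrestricted.

For $r\le1$, let $\mathcal M(r)$ be the class of logistic models with
parameters in $\Theta(s,h)$ and the following properties. Records are
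identically distributed within each population. The covariate is
$\bx=(1,\bm z)$, where $\bm z$ has a density between $1/4$ and $4$ relative to
the uniform law on $\{-1,1\}^{p-1}$. Finally, $\|\bw^{(k)}-\bm e_1\|_1\le r$
for all $k$, where $\bm e_1$ is the first basis vector.

These models satisfy the model assumptions of Theorem~\ref{t2} with absolute
constants, and the initial value $\bm e_1$ has $r_0\le r$. Valid answers are
accurate. Hence Algorithm~\ref{alg2} is a $(T,2(K+1)p^d)$-protocol whose
guarantee holds for all valid answers.

\begin{theorem}[Lower bound on the error contraction]\label{t3}
Fix $d\ge2$. Consider either
\begin{itemize}
\item[(a)] any $(T,q)$-protocol, with $\nu=2d-1$; or
\item[(b)] a $(T,q)$-protocol in which at most $q/p$ requests per round depend
on $y$, with $d=\nu=2$.
\end{itemize}
There is a constant $c>0$ such that the following holds if $r\le c$,
$s>\nu(T+1)$ and $qNT^{d+2}\le cp^{d+1}$. For some model in $\mathcal M(r)$
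and some rule giving valid answers,
\[
\|\hat\bbeta-\bbeta\|_2^2\ge(cr)^{2\nu^T}
\]
with probability at least $3/4$. If also $h\ge\nu(T+1)$, then $N$ may be
replaced by $N^{(0)}$ in the hypothesis.
\end{theorem}

For $q$ of order $p^d$, the hypothesis holds once $p$ is a large multiple of
$NT^{d+2}$, or of $N^{(0)}T^{d+2}$ in the last case. Part (a) then matches the
exponent in Theorem~\ref{t2}. In particular, no summary of the size of a
Hessian improves on the cubic order. The Hessian of a canonical model does not
involve $y$, so part (b) applies to every protocol built on gradients and
Hessians. Changing the matrix is thus necessary for going beyond order two.

\begin{corollary}[Optimal number of rounds]\label{cor2}
Fix $d\ge2$ and $\alpha>0$, and let $q=2(K+1)p^d$. Let $C$ be a large enough
constant and $c$ a small enough one. Suppose that $p$ is large,
$N\le p^{1-\alpha}$, $s\ge C\log\log N$ and $\eps\le r\le c$. Consider the
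least $T$ for which some $(T,q)$-protocol achieves
$\|\hat\bbeta-\bbeta\|_2\le C\eps$ with probability at least $1/2$, for all
models in $\mathcal M(r)$ and all valid answers. It equals
\[
\log_{2d-1}\frac{\log(1/\eps)}{\log(1/r)}+O(1).
\]
\end{corollary}

If $N$ and $q$ are arbitrary polynomials in $p$, Theorem~\ref{t3} still
applies with a larger $d$. From a constant initial error, order
$\log\log(1/\eps)$ rounds are therefore needed with any polynomial number of
averages, provided $s\ge C\log\log N$.

\section{Discussion}
The Hessian ignores the outcomes, although they carry information about the
current estimation error. Using this information raises the order of
contraction from two to three at no extra communication cost. For logistic
regression, the change at each site is to weight a record by half its absolute
residual instead of its fitted variance.

The results have several limitations. Our analysis uses separate records in
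each round and for initialization, which LCD do not require. This affects the
constants but not the rate. The lower bound concerns statistical query
protocols, so it does not cover methods that exploit exact sample values or
exchange further local fits. The exact order is established only when the
relevant sample size is below the dimension. We give no formal privacy
guarantee, and the dependence of our matrix on the outcomes should be
considered in any disclosure assessment. Finite-sample performance remains to
be studied numerically.

\appendix
\section{Proofs of the upper bounds}
\subsection{Proof of Lemma~\ref{bias}}
The function $\dddot\psi=\kappa\ddot\psi$ is bounded, so $\ddot\psi$ is
Lipschitz, and hence so is $\dddot\psi$. Thus $D=\dot\psi(a+u)-\dot\psi(a)$
satisfies
\[
|D|\le C|u|,\qquad|D-\ddot\psi(a)u|\le Cu^2,\qquad
|D-\ddot\psi(a)u-\tfrac12\dddot\psi(a)u^2|\le C|u|^3 .
\]
Since $\E W=\ddot\psi(a)+\kappa(a)D/2$, the second claim follows. The first
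follows from
\[
\E\{\dot\psi(a)-y+Wu\}=-\{D-\ddot\psi(a)u-\tfrac12\dddot\psi(a)u^2\}
+\tfrac12\kappa(a)u\{D-\ddot\psi(a)u\}.
\]
In the logistic model put $\pi=\dot\psi(a)$ and $\pi^*=\dot\psi(a+u)$. Then
$\pi^*(1-\pi)=e^u\pi(1-\pi^*)$. The expectation in the last claim therefore
equals $\pi(1-\pi^*)\{P_d(u)-e^uP_d(-u)\}$, and (\ref{pade}) gives the bound.
\qed

\subsection{The error of a single fit}
Fix $t$ and $k$, and drop them from the notation. Write
$\mathring\bb=\hat\bw_{t-1}^{(k)}$. Let $\nu=3$ for Algorithm~\ref{alg1} and
$\nu=2d-1$ for Algorithm~\ref{alg2}, under the model assumptions of the
respective theorem.

\begin{lemma}\label{one}
Let $\mathring\bb,\bo,\bb^*$ be fixed, with $\|\bb^*-\bo\|_0\le s'$ for some
$s'\ge1$ and $\|\bb^*-\bo\|_2\le2B$. For Algorithm~\ref{alg2}, assume also
that $\|\bb^*-\bo\|_1\le2B$, $\|\bo\|_1\le2B$ and $\|\mathring\bb\|_1\le4B$.
Suppose that $\|\mathring\bb-\bw\|_2$, $\|\bb^*-\bw\|_2$ and
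$\ell^2s'\log p/n$ are at most a small constant $c'$. Then
\[
\|\Fit(\bo)-\bw\|_2\lesssim
\|\mathring\bb-\bw\|_2^\nu+\|\bb^*-\bw\|_2+\sqrt{s'\log p/n}.
\]
For Algorithm~\ref{alg1} this holds with probability at least $1-p^{-2}/(2K)$.
For Algorithm~\ref{alg2} it holds whenever the messages are accurate.
\end{lemma}

\begin{proof}
We have $\bb^*\in\mC$. For Algorithm~\ref{alg1} this is because
$2B\sqrt{s'}\le\rho$, and for Algorithm~\ref{alg2} because we may take
$2c'\le c_*$. For $\bb\in\mC$ write $\bv=\bb-\bb^*$. Let $\bar\bg$ be the
score with every average replaced by its expectation.

\emph{Step 1: the expected score.} Apply Lemma~\ref{bias} given $\bx_i$, with
$u=\bx_i\tr(\bw-\mathring\bb)$. By H\"older's inequality and sub-Gaussian
moment bounds,
\[
\|\bar\bg(\bw)\|_2\le C\|\mathring\bb-\bw\|_2^\nu,\qquad
\tfrac34\mu\bm I\preceq\E\bV\preceq C\bm I .
\]
For Algorithm~\ref{alg1}, the Jacobian of $\bar\bg$ is $\E\bV$. For
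Algorithm~\ref{alg2}, the Jacobian at $\bb$ is the batch average of
\[
\E\bigl[2W(y_i,a_i)\,P_d'\bigl((1-2y_i)\bx_i\tr(\bb-\mathring\bb)\bigr)
\bx_i\bx_i\tr\bigr].
\]
Since $P_d'(0)=1/2$, it is within $Cc_*$ of $\E\bV$ in operator norm on the
ball $\|\bb-\mathring\bb\|_2\le c_*$. This ball contains $\mC$ and $\bw$, and
we choose $c_*$ so that $Cc_*\le\mu/4$. In both cases, for all $\bb\in\mC$,
\begin{equation}\label{pop}
\langle\bar\bg(\bb),\bv\rangle\ge\tfrac\mu2\|\bv\|_2^2-\zeta\|\bv\|_2,\qquad
\zeta=\|\bar\bg(\bb^*)\|_2\lesssim\|\mathring\bb-\bw\|_2^\nu+\|\bb^*-\bw\|_2 .
\end{equation}

\emph{Step 2: the fluctuation.} We show that for all $\bb\in\mC$,
\begin{equation}\label{fluc}
|\langle\bg(\bb)-\bar\bg(\bb),\bv\rangle|\le
\tfrac\mu4\|\bv\|_2^2+\lambda\|\bv\|_1 .
\end{equation}
For Algorithm~\ref{alg2} we have $\|\bb-\mathring\bb\|_1\le8B$. Accuracy gives
$\|\bg(\bb)-\bar\bg(\bb)\|_\infty\le P_d(8B)C_0\sqrt{\log p/n}\le\lambda$ for
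large $c_0$, which proves (\ref{fluc}).

For Algorithm~\ref{alg1}, the variables $\dot\psi(a_i)-y_i$ and
$W_i=W(y_i,a_i)$ have bounded sub-Gaussian norms. Let
$W_i'=W_i1\{|W_i|\le C\ell\}$. For large $C$, all $W_i'$ equal $W_i$ with
probability at least $1-p^{-2}/(6K)$. If $Z_i$ is a product of two unit
projections of $\bx_i$, then
\[
\E|(W_i-W_i')Z_i|\le C/N,\qquad
\E|W_i'Z_i|^j\le Cj!\,(C\ell)^{j-2}\quad(j\ge2).
\]
By Bernstein's inequality, for $x\ge1$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{bern}
\Bigl|\frac1n\sum_i(W_i'Z_i-\E W_iZ_i)\Bigr|\le C(\sqrt{x/n}+\ell x/n).
\end{equation}
The same bound holds for each coordinate of $\bm U-\E\bm U$, whose summands
are sub-exponential. Taking $x=C\log p$ gives
$\|\bg(\bb^*)-\bar\bg(\bb^*)\|_\infty\le C\sqrt{\log p/n}$, outside a further
event of probability $p^{-2}/(6K)$.

Next let $m=\lfloor c''n/(\ell\log p)\rfloor$ for a small constant $c''$. We
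have $m\ge1$ if $c'$ is small. Take a $1/4$-net of the unit sphere on each
support of size $\min(m,p)$. These nets have at most $(9p)^m$ points in total.
Apply (\ref{bern}) with $x=Cm\log p$ to all pairs of net points. Outside a
third event of probability $p^{-2}/(6K)$, we get
$|\bv_1\tr(\bV-\E\bV)\bv_2|\le\mu/16$ on the nets. The bound $\mu/8$ then
holds for all $m$-sparse unit vectors.

Split any $\bv$ into blocks of $m$ coordinates in decreasing order of
magnitude. The $\ell_2$ norms of the blocks sum to at most
$\|\bv\|_2+\|\bv\|_1/\sqrt m$. Hence
\[
|\bv\tr(\bV-\E\bV)\bv|\le\frac\mu4\|\bv\|_2^2+\frac{C\ell\log p}n\|\bv\|_1^2 .
\]
On $\mC$ we have $\|\bv\|_1\le2\rho$, so the last term is at most
$2C\sqrt{\log p/n}\,\|\bv\|_1$. Now (\ref{fluc}) follows for large $c_0$ from
the identity
$\bg(\bb)-\bar\bg(\bb)=\bg(\bb^*)-\bar\bg(\bb^*)+(\bV-\E\bV)\bv$.

\emph{Step 3: conclusion.} Let $\hat\bb=\Fit(\bo)$ and $\bv=\hat\bb-\bb^*$.
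Combine (\ref{pop}) and (\ref{fluc}) with (\ref{stat}) at $\bb=\bb^*$:
\[
\tfrac\mu4\|\bv\|_2^2\le\zeta\|\bv\|_2+
\lambda\bigl(\|\bv\|_1+\|\bb^*-\bo\|_1-\|\hat\bb-\bo\|_1\bigr)
\le(\zeta+2\lambda\sqrt{s'})\|\bv\|_2 .
\]
The last step holds because coordinates outside the support of $\bb^*-\bo$
contribute zero to the bracket. The triangle inequality finishes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{t1} and~\ref{t2}}
Put $\eps_t=2^{(T-t)/2}\eps$. The batch sizes satisfy
$s\log p/n_t^{(k)}\lesssim\eps_t^2$ for $k\in\mA$, and
$h\log p/n_t^{(0)}\lesssim\eps_t^2$.

Condition on the earlier rounds and suppose that $r_{t-1}$ is at most a small
constant. For each source $k\in\mA$, apply Lemma~\ref{one} with $\bo=\bm0$,
$\bb^*=\bw^{(k)}$ and $s'=2s$. This gives
\[
\|\hat\bw_t^{(k)}-\bw^{(k)}\|_2\le C(r_{t-1}^\nu+\eps_t)\le c'.
\]
Now condition also on the source batches of round $t$, which are independent
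of the target batch. Apply the lemma to the target with
$\bo=\hat\bw_t^{(k)}$, $\bb^*=\hat\bw_t^{(k)}-\bdelta^{(k)}$ and $s'=h$. Here
$\bb^*-\bbeta=\hat\bw_t^{(k)}-\bw^{(k)}$. For Algorithm~\ref{alg2} the
$\ell_1$ hypotheses hold, because the constraints keep source iterates within
$\ell_1$ norm $2B$ and target iterates within $4B$. Averaging over $k\in\mA$
yields, for some $C_1\ge1$,
\begin{equation}\label{rec}
r_t\le C_1(r_{t-1}^\nu+\eps_t).
\end{equation}
For Algorithm~\ref{alg1}, a round has at most $2K$ fits, so (\ref{rec}) fails
with probability at most $p^{-2}$.

Let $C_2=2C_1^{1/(\nu-1)}$ and $\bar r_t=C_2^{-1}(C_2r_0)^{\nu^t}$. Then
$\bar r_t=2^{\nu-1}C_1\bar r_{t-1}^\nu$, and $\bar r_t\le r_0$ for small $c$.
We prove by induction that $r_t\le\bar r_t+2C_1\eps_t$. This is clear for
$t=0$. If it holds at $t-1$, then $r_{t-1}\le r_0+2C_1\eps_0$ is small, so
(\ref{rec}) applies and gives
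\[
r_t\le\bar r_t+C_12^{\nu-1}(2C_1\eps_{t-1})^\nu+C_1\eps_t
\le\bar r_t+2C_1\eps_t .
\]
The last step uses $\eps_{t-1}=\sqrt2\eps_t$ and $\eps_0^2=2^T\eps^2\le c$.
Taking $t=T$ and squaring proves both theorems. \qed

\subsection{Proof of Corollary~\ref{cor1}}
Consider a record with coefficient $\bw$, a vector $\bb$ with
$\|\bb\|_2\le B$, and a unit vector $\bv$. Put $u=\bx\tr(\bb-\bw)$ and
$Q=\ddot\psi(\bx\tr\bw)(\bx\tr\bv)^2$. Since $\kappa$ is bounded,
$\ddot\psi(\bx\tr\bb)\ge\ddot\psi(\bx\tr\bw)e^{-C|u|}$. By the Cauchy--Schwarz
inequality,
\[
\mu^2\le\E(Qe^{-C|u|})\,\E(Qe^{C|u|})
\lesssim\E[\ddot\psi(\bx\tr\bb)(\bx\tr\bv)^2].
\]
Thus the expected Hessian has eigenvalues in $[c,C]$ on the whole ball. For a
small constant $\gamma$, there is therefore a constant $\theta<1$ such that a
gradient step on a new batch has the form
\[
\bb-\gamma\bm U=\bw+\bm e+\bm\xi,\qquad\|\bm e\|_2\le\theta\|\bb-\bw\|_2,
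\]
where $\bm\xi$ is centered. By Bernstein's inequality, $\|\bm\xi\|_\infty$ is
below the threshold in all steps and populations with probability at least
$1-T_0p^{-2}$.

For soft thresholding $\mathcal S$ at level $\lambda$, the map
$(\bm z,\bo)\mapsto\bo+\mathcal S(\bm z-\bo)$ is $1$-Lipschitz in each
argument. If $\bw-\bo^*$ is $s'$-sparse and $\|\bm\xi\|_\infty\le\lambda$, its
value at $(\bw+\bm\xi,\bo^*)$ is within $2\lambda\sqrt{s'}$ of $\bw$.
Projection does not increase the error. Use $\bo^*=\bm0$ for the sources and
$\bo^*=\bw^{(k_*)}$ for the target. The largest source error $e_l$ and the
target error $e_l'$ after $l$ steps then satisfy
\[
e_l\le\theta e_{l-1}+C\sqrt{T_0}\,\eps,\qquad
e_l'\le\theta e_{l-1}'+e_l+C\sqrt{T_0}\,\eps .
\]
Hence $r_0\le B(T_0+1)\theta^{T_0}+C\sqrt{T_0}\,\eps$. Choose $T_0$ large and
then $c$ small, so that $r_0$ meets the requirement of Theorem~\ref{t1} and
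$C_2r_0\le e^{-1}$. The stated $T$ satisfies $2^T\le2\log(1/\eps)$, so
$2^T\eps^2$ is small. It also satisfies $(C_2r_0)^{3^T}\le\eps$.
Theorem~\ref{t1} gives the result. \qed

\section{Proofs of the lower bounds}
\subsection{A chain of masked coefficients}
We build a logistic model whose active covariates form levels $0,\dots,T$.
Dependence among the covariates hides each level until the previous one has
been located.

Level $j$ consists of variables $z_{j1},\dots,z_{j\nu}\in\{-1,1\}$. For a
small constant $c_1\le1$, set
\[
b_0=\frac r{2\nu},\qquad b_j=c_12^{-j}b_{j-1}^\nu,\qquad
\eta_j=b_j\sum_{l=1}^\nu z_{jl},\qquad\eta=1+\sum_{j=0}^T\eta_j .
\]
Since $b_j\le b_{j-1}/2$, we have $\sum_{i\ge j}\nu b_i\le2\nu b_j\le r$.
Since $\sum_{j\ge1}\nu^{-j}\le1$ and $\sum_{j\ge1}j\nu^{-j}\le2$, taking
logarithms in the recursion gives
\begin{equation}\label{bT}
b_T\ge(c_1b_0/4)^{\nu^T}.
\end{equation}

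Expand functions of these variables in multilinear monomials, and define three
operators.
\begin{itemize}
\item $\mathsf E_j$ averages uniformly over levels $j,\dots,T$, and
$\mathsf E_{T+1}$ is the identity.
\item $D_j=\mathsf E_{j+1}-\mathsf E_j$ keeps the monomials whose highest
level is $j$.
\item $\Pi_j^a$ keeps the monomials with fewer than $a$ variables from level
$j$.
\end{itemize}
The operator $D_j$ has norm at most $2$ for the supremum norm. It commutes
with every linear operation acting only on levels below $j$. Call $F$
\emph{$a$-masked} if $\Pi_{j-1}^aD_jF=0$ for $j=1,\dots,T$. In that case,
every monomial of $F$ with highest level $j\ge1$ contains at least $a+1$
variables from levels $j-1$ and $j$.

\begin{lemma}\label{mask}
If $r$ and $c_1$ are small enough, depending only on $d$, there are positive
functions $f_0,f_1$ with the following properties. Their sum $f$ is a density
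relative to the uniform law, $1/4\le f\le4$, and $f_1=e^\eta f_0$. In case
(a), $f_0$ and $f_1$ are $d$-masked. In case (b), $f$ is $2$-masked and
$f_0,f_1$ are $1$-masked.
\end{lemma}

\begin{proof}
\emph{Case (a).} Write $\Pi_j=\Pi_j^d$. Among functions of level $j$ alone,
let $\mathcal U$ be spanned by the monomials of degree at least $d$, and
$\mathcal L$ by those of degree less than $d$. The two spaces have the same
dimension, because $\nu=2d-1$. We first show that the map
\[
A_j:\mathcal U\to\mathcal L,\qquad A_jG=\Pi_j(e^{\eta_j}G),
\]
is invertible with $\|A_j^{-1}\|\le Cb_j^{-\nu}$.

With $\tau=\tanh b_j$, we have
$e^{\eta_j}=\cosh^\nu(b_j)\prod_l(1+\tau z_{jl})$. Index rows by sets $I$ with
$|I|<d$ and columns by sets $J$ with $|J|\ge d$. The entries of
$A_j/\cosh^\nu(b_j)$ are
\[
\tau^{|I\triangle J|}=\tau^{-|I|}\cdot\tau^{2|I\setminus J|}\cdot\tau^{|J|}.
\]
As $\tau\to0$, the middle matrix tends to the inclusion matrix
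$(1\{I\subset J\})$. This matrix is nonsingular. Indeed, suppose that
$\sum_Ic_I1\{I\subset J\}=0$ whenever $|J|\ge d$. The multilinear polynomial
$\sum_Ic_I\prod_{l\in I}(1-u_l)$ has degree at most $d-1$ and vanishes at
every $u\in\{0,1\}^\nu$ with at most $d-1$ ones. Induction on the degree shows
that all its coefficients vanish, so all $c_I$ are zero. For small $r$, the
middle matrix thus has a bounded inverse. The entries of $A_j^{-1}$ are then
$O(\tau^{|I|-|J|})=O(b_j^{-\nu})$.

Let $A_j^{-1}$ act on level $j$ with the other levels held fixed, and define
\[
\mathcal KF=-\sum_{j=1}^TA_{j-1}^{-1}\Pi_{j-1}
\Bigl[e^{\eta_{j-1}}D_j\bigl\{(e^{\eta_j+\dots+\eta_T}-1)F\bigr\}\Bigr].
\]
In the supremum norm,
$\|\mathcal K\|\le C\sum_jb_j/b_{j-1}^\nu\le Cc_1\le1/4$. Hence the equation
$F=1+\mathcal KF$ has a solution with $\|F-1\|_\infty\le1/3$.

The $j$th term of $\mathcal KF$, with its sign, lies in the range of $D_j$, so
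it equals $D_jF$. It is annihilated by $\Pi_{j-1}$, so $F$ is $d$-masked.
Applying $A_{j-1}$ to this term gives
\[
\Pi_{j-1}[e^{\eta_{j-1}}D_jF]=
-\Pi_{j-1}\bigl[e^{\eta_{j-1}}D_j\{(e^{\eta_j+\dots+\eta_T}-1)F\}\bigr],
\]
that is, $\Pi_{j-1}D_j(e^{\eta_{j-1}+\dots+\eta_T}F)=0$. Multiplication by
$e^{1+\eta_0+\dots+\eta_{j-2}}$ commutes with $\Pi_{j-1}D_j$. Therefore
$e^\eta F$ is $d$-masked as well. Take $f_0=F/Z$ and $f_1=e^\eta F/Z$, where
$Z=\mathsf E_0\{(1+e^\eta)F\}$. The ratio $\max f/\min f$ is at most
$2e^{2r}\le4$, so $1/4\le f\le4$.

\emph{Case (b).} Now $\nu=2$, and $\Pi_j^1$ averages over level $j$. Put
$\sigma_j=\dot\psi(1+\eta_0+\dots+\eta_j)$ and $\chi_j=z_{j1}z_{j2}$. With
$v=1+\eta_0+\dots+\eta_{j-1}$, define
\[
\alpha_j=\Pi_j^1(\chi_j\sigma_j)
=\tfrac14\{\dot\psi(v+2b_j)-2\dot\psi(v)+\dot\psi(v-2b_j)\}.
\]
This function depends only on the levels below $j$. It satisfies
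$|\alpha_j|\ge cb_j^2$, because the logistic $\dddot\psi$ does not vanish on
$[1/2,3/2]$. Define
\[
\mathcal Kf=-\sum_{j=1}^T\frac{\chi_{j-1}}{\alpha_{j-1}}\,
\Pi_{j-1}^1D_j\{(\sigma_T-\sigma_{j-1})f\}.
\]
Again $\|\mathcal K\|\le C\sum_jb_j/b_{j-1}^2\le1/4$, so $f=1+\mathcal Kf$ has
a solution with $\|f-1\|_\infty\le1/3$. The $j$th term equals $D_jf$, and it
is $\chi_{j-1}$ times a function free of level $j-1$. Thus $f$ is a $2$-masked
density. Moreover,
\[
\Pi_{j-1}^1D_j(\sigma_{j-1}f)=\Pi_{j-1}^1(\sigma_{j-1}D_jf)
=-\Pi_{j-1}^1D_j\{(\sigma_T-\sigma_{j-1})f\}.
\]
Hence $f_1=\sigma_Tf$ is $1$-masked, and so is $f_0=f-f_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}
\emph{The models.} Form $\nu(T+1)$ disjoint groups of
$p_0=\lfloor(p-1)/\{\nu(T+1)\}\rfloor$ coordinates of $\bm z$. The hypothesis
makes $T/p$ small, so $p_0\ge8$ and $p_0\gtrsim p/T$. Place each variable
$z_{jl}$ at an independent uniform position in its own group. Let $(\bm z,y)$
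have density $f_y$ relative to the uniform law on $\bm z$ and counting measure
on $y$.

By Lemma~\ref{mask}, this is a logistic model with linear predictor $\eta$.
Its coefficient $\bbeta$ has $\nu(T+1)+1\le s$ nonzero entries, and
$\|\bbeta-\bm e_1\|_1\le r$. Give this law to every population and put $n=N$.
For the last assertion of the theorem, give it to the target only and put
$n=N^{(0)}$. In that case the sources have uniform covariates and coefficient
$\bm e_1$, and their requests are answered exactly, which reveals nothing.
Either way, the model belongs to $\mathcal M(r)$.

\emph{A simulated run.} Write $\phi_y=\phi(\cdot,y)$, and let
$\langle\cdot,\cdot\rangle$ be the inner product under the uniform law. The
mean of $\phi$ is $\sum_y\langle\phi_y,f_y\rangle$. Run the protocol with the
answers
\[
\sum_y\langle\phi_y,\mathsf E_tf_y\rangle\qquad\text{in round }t.
\]
The functions $\mathsf E_tf_y$ involve only the positions of levels
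$0,\dots,t-1$. By induction, the requests of round $t$ are determined by the
private randomness and the positions of levels $0,\dots,t-2$. Likewise, the
output is independent of the positions of level $T$.

\emph{The answers are likely to be valid.} Fix a round $t$, and condition on
the private randomness and the positions of levels $0,\dots,t-2$. The error in
the answer to a request $\phi$ is
\[
\Delta=\sum_y\Bigl\langle\phi_y,\sum_{j\ge t}D_jf_y\Bigr\rangle .
\]
Suppose that $f_0,f_1$ are $a$-masked. Let $\mathcal F$ be the family of sets
of selected positions that contain at least $a+1$ positions from levels
$t-1,\dots,T$. Every monomial of $\sum_{j\ge t}D_jf_y$ is indexed by a set in
$\mathcal F$. Let $\hat\phi_y(S)$ be the coefficients of $\phi_y$. The
Cauchy--Schwarz inequality and Parseval's identity give
\[
\Delta^2\le16\sum_y\sum_{S\in\mathcal F}\hat\phi_y(S)^2 .
\]
A fixed set belongs to $\mathcal F$ with conditional probability at most
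$p_0^{-(a+1)}$, and the empty set never does. Hence
\[
\E\Delta^2\le16\,p_0^{-(a+1)}V,\qquad
V=\sum_y\sum_{S\ne\emptyset}\hat\phi_y(S)^2 .
\]
Both $f_0$ and $f_1$ are bounded below by an absolute constant, so
$\mathrm{Var}(\phi)\gtrsim V$ for every placement. By Markov's inequality, the
answer is invalid with probability at most $Cnp_0^{-(a+1)}$. If $\phi$ does
not depend on $y$, then $\Delta=\langle\phi,\sum_{j\ge t}D_jf\rangle$, and the
same bound needs only that $f$ be $a$-masked.

A union bound shows that some answer is invalid with probability at most
\[
CTqn\,p_0^{-(d+1)}\quad\text{in case (a)},\qquad
CTn\{qp_0^{-3}+(q/p)p_0^{-2}\}\quad\text{in case (b)}.
\]
Both quantities are at most $CqnT^{d+2}/p^{d+1}\le1/8$.

\emph{The last level is missed.} Given the other levels, the $p_0^\nu$
placements of level $T$ give coefficients at mutual distance at least
$\sqrt2\,b_T$. The simulated output is within $b_T/2$ of at most one of them.
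So with probability at least $3/4$, all answers are valid and
$\|\hat\bbeta-\bbeta\|_2\ge b_T/2$. By averaging, some fixed placement has
this property with probability at least $3/4$ over the private randomness.

For that model, return the simulated answer when it is valid and the exact
mean otherwise. This rule always gives valid answers, and it reproduces the
simulated run on the event above. Inequality (\ref{bT}) completes the proof.
\qed

\subsection{Proof of Corollary~\ref{cor2}}
Let $\nu=2d-1$, $x=\log(1/\eps)/\log(1/r)\ge1$ and
$T_1=\lceil\log_\nu x\rceil+1$. Then $2^{T_1}\lesssim\log(1/\eps)$, so
Theorem~\ref{t2} applies. For small $r$ we have
$(C_2r)^{\nu^{T_1}}\le r^{\nu^{T_1}/2}\le\eps$, so $T_1$ rounds suffice.

Conversely, $T_1\lesssim\log\log N$, so the hypotheses of Theorem~\ref{t3}(a)
hold for all $1\le T\le T_1$ when $p$ is large. For small $r$, its lower bound
on $\|\hat\bbeta-\bbeta\|_2$ is at least $r^{2\nu^T}$. A successful protocol
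must therefore satisfy $r^{2\nu^T}\le C\eps\le\eps^{1/2}$, which gives
$\nu^T\ge x/4$. \qed

\end{document}
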